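\documentclass[conference]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\ex}{\mathsf{E}}
\newcommand{\pr}{\mathsf{P}}
\newcommand{\bpi}{\boldsymbol{\pi}}
\newcommand{\bproof}{\smallskip\noindent{\bf Proof.}\ }
\newcommand{\eproof}{\hfill$\blacksquare$\par\medskip}

\begin{document}

\title{A Short Proof That Consecutive Pooling Costs No More Than Random Pooling in the Group Arrival Model}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Lin, Yu, Liu, Chang, and Chen studied Dorfman's two-stage method with error-free tests when people arrive in groups. In their model, the groups have i.i.d.\ prevalence rates that are independent of the group sizes, and the samples are independent given the rates and the sizes. Their main theorem says that, for i.i.d.\ sizes with a finite mean, pooling consecutive samples costs no more in expectation than pooling at random. Their proof is an induction based on the renewal property. We replace it with one line of computation, obtained by conditioning on all the group sizes at once. The argument holds for any joint distribution of the sizes and any fixed pool. For i.i.d.\ geometric sizes and consecutive samples, the same line gives short proofs of their other three theorems: monotonicity in the correlation parameter, a matrix formula, and a lower bound on the cost.
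\end{abstract}

{\bf Keywords:} group testing, Dorfman's method, correlated samples, Jensen's inequality.

\section{Introduction}
\label{sec:intro}

Pooling reduces the number of tests needed to screen a population for a rare disease. Dorfman's two-stage method \cite{dorfman} spends one test on a mixture of $M$ samples, and $M$ further tests if the mixture is positive. Throughout this paper, tests are error-free. If $q$ is the probability that all $M$ samples are negative, then the expected number of tests per sample, called the {\em expected relative cost}, is
\begin{equation}
\label{eq:cost}
\frac{M+1}{M}-q.
\end{equation}
The benchmark is {\em random pooling}, in which the samples are independent and each is negative with probability $r_0$. Its cost is
\begin{equation}
\label{eq:iid}
\frac{M+1}{M}-r_0^M.
\end{equation}

People who come to a testing site together often share a risk of infection. Lendle {\it et al.} \cite{lendle} computed the resulting savings for exchangeable samples, and Deckert {\it et al.} \cite{deckert} observed savings in simulations. Lin {\it et al.} \cite{lin} proved a comparison with random pooling for a line of arriving groups of random sizes, where a pool may cut across several groups. Other work treats beta-binomial samples \cite{basso}, network models \cite{bertolotti}, concentration-dependent test errors \cite{wan}, and optimal pools for exchangeable samples \cite{landolfi}. Our purpose is to simplify the proof in \cite{lin}.

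In the model of \cite{lin}, groups of sizes $T_1,T_2,\ldots\ge 1$ join a line one after another, and the members of a group stand next to each other. Let $X(s)=0$ if the sample in position $s$ is negative, and $X(s)=1$ otherwise. There are three assumptions.
\begin{description}
\item[(A1)] The sizes $T_i$ are i.i.d.\ and have a finite mean.
\item[(A2)] Each group has a type in $\{1,\ldots,K\}$. The types are i.i.d.\ and independent of the sequence of sizes, and type $k$ has probability $\pi_k$.
\item[(A3)] Given all the sizes and types, the samples are independent, and a sample from a group of type $k$ is negative with probability $r_{0,k}$.
\end{description}
The independence of types from sizes, and the conditional independence across groups, are left implicit in \cite{lin}. Both are used there, in (13) and (14); see also Remark~\ref{rem:indep} below. Put
\[
r_0=\sum_{k=1}^K\pi_k r_{0,k}.
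\]
A {\em pool} is a nonrandom set $S$ of $M\ge1$ positions, so that
\[
q=\pr(X(s)=0\text{ for all }s\in S).
\]
The pool is {\em consecutive} if $S=\{t+1,\ldots,t+M\}$ for some $t\ge0$.

The main theorem of \cite{lin}, Theorem~1 there, is the case of the following statement in which (A1) holds and the pool is consecutive.

\begin{theorem}
\label{the:main}
Assume (A2) and (A3), and let the group sizes have any joint distribution. Then $q\ge r_0^M$ for every pool of $M$ samples. That is, the cost in (\ref{eq:cost}) is at most the cost of random pooling in (\ref{eq:iid}).
\end{theorem}

The other three theorems of \cite{lin} concern geometric sizes.
\begin{description}
\item[(A$1^+$)] \ The sizes are i.i.d.\ with $\pr(T_i=n)=(1-\omega)\omega^{n-1}$, $n\ge1$, where $0\le\omega\le1$. For $\omega=1$, this means that the whole line is one group.
\end{description}
We reprove them as well, with their original numbering.

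\begin{theorem}
\label{the:mono}
Assume (A$1^+$), (A2), and (A3). With the other parameters fixed, the cost of a consecutive pool is a nonincreasing function of $\omega$.
\end{theorem}

For the next statement, let $\bpi$ be the row vector $(\pi_1,\ldots,\pi_K)$, let ${\bf 1}$ be the column vector of $K$ ones, and set
\[
{\bf R}=\mathrm{diag}(r_{0,1},\ldots,r_{0,K}),\quad
{\bf P}=\omega{\bf I}+(1-\omega){\bf 1}\bpi .
\]

\begin{theorem}
\label{the:matrix}
Assume (A$1^+$), (A2), and (A3). A consecutive pool of $M$ samples has cost
\[
\frac{M+1}{M}-\bpi{\bf R}({\bf P}{\bf R})^{M-1}{\bf 1}.
\]
\end{theorem}

\begin{theorem}
\label{the:lower}
Assume (A$1^+$), (A2), and (A3). A consecutive pool of $M$ samples has cost at least
\[
\frac{M+1}{M}-r_0\big(\omega+(1-\omega)r_0\big)^{M-1}.
\]
\end{theorem}

The only earlier proof of the main theorem that we know is the one in \cite{lin}. It first computes the marginal law of a sample. It then treats $t=0$ by strong induction on $M$: it separates the cases $T_1\ge M$ and $T_1<M$, applies Jensen's inequality in each, and restarts the process after the first group. Finally, it reaches general $t$ by repeating the induction with a residual life in place of $T_1$. The conclusion of \cite{lin} also points to the product inequality for associated random variables \cite[Theorem~4.1]{esary}. That route needs both this inequality and a proof of association.

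We keep the use of Jensen's inequality from \cite{lin} and remove the other steps. For {\em fixed} group sizes, the comparison of products of moments that arises is classical. It is a special case of Tong's majorization theorem for conditionally i.i.d.\ variables \cite{tong77}; see also \cite{tong89}. What we add is the observation that, once all the sizes are conditioned on, the bound no longer depends on them, so their distribution never has to be analyzed. The proofs below invoke no result from these papers.

Section~\ref{sec:general} contains the proof of Theorem~\ref{the:main} and determines when the saving is strict. Section~\ref{sec:geo} derives Theorems~\ref{the:mono}--\ref{the:lower}, and Section~\ref{sec:con} concludes.

\section{Mathematical Analyses and Proofs}
\label{sec:proofs}

\subsection{Arbitrary group sizes}
\label{sec:general}

Let $Y_i=r_{0,k}$ when group $i$ has type $k$, and write
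\[
m(n)=\ex[Y_1^n]=\sum_{k=1}^K\pi_k r_{0,k}^n,
\]
with the convention $0^0=1$. Jensen's inequality gives
\begin{equation}
\label{eq:jensen}
m(n)\ge r_0^n,\qquad n=0,1,2,\ldots.
\end{equation}
Explicitly, equality holds for $n\le1$, and for $n\ge2$ one takes expectations in the tangent line bound $Y_1^n\ge r_0^n+nr_0^{n-1}(Y_1-r_0)$.

\bproof (Theorem~\ref{the:main})
Let $N_i$ be the number of samples that group $i$ contributes to the pool. These numbers are determined by the group sizes, and $\sum_iN_i=M$. Hence
\begin{equation}
\label{eq:key}
q=\ex\prod_i Y_i^{N_i}=\ex\prod_i m(N_i)\ge\ex\prod_i r_0^{N_i}=r_0^M .
\end{equation}
The first equality is (A3). The second holds because, given the sizes, the $N_i$ are constants (at most $M$ of them nonzero) and the $Y_i$ are i.i.d.\ with their original law, by (A2). The inequality is (\ref{eq:jensen}).
\eproof

The only inequality in this proof is (\ref{eq:jensen}), and it is itself an instance of the theorem: take $T_i=n$ for all $i$ and $S=\{1,\ldots,n\}$. So every proof of the theorem has to establish it. Since the other steps are identities, we can also read off the case of equality.

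\begin{corollary}
\label{cor:strict}
Under (A2) and (A3), a pool costs strictly less than random pooling if and only if $Y_1$ is not almost surely constant and, with positive probability, two samples of the pool belong to the same group.
\end{corollary}

\bproof
If either condition fails, then almost surely $m(N_i)=r_0^{N_i}$ for all $i$, and (\ref{eq:key}) is an equality. Suppose both hold. Then $r_0>0$, and (\ref{eq:jensen}) is strict for $n\ge2$, because the tangent line bound is strict when $Y_1\ne r_0$. Thus $\prod_i m(N_i)>r_0^M$ whenever some $N_i\ge2$, which happens with positive probability.
\eproof

\begin{remark}
\label{rem:indep}
The independence of types from sizes cannot be omitted, even under (A1). Let each group, independently and with equal probabilities, consist of one negative sample or of two positive samples. Then $\sum_k\pi_kr_{0,k}=1/2$. The pool $\{2,\ldots,M+1\}$ is negative exactly when the first $M+1$ groups are all of the first kind, so $q=2^{-M-1}<r_0^M$.
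\end{remark}

\subsection{Geometric group sizes}
\label{sec:geo}

Now assume (A$1^+$), and let the pool be consecutive. We build the groups for all $\omega$ at once by the standard coupling from percolation theory \cite{grimmett}. Take independent uniform variables $U_1,U_2,\ldots$ on $(0,1)$, and {\em cut} the line between positions $s$ and $s+1$ if $U_s>\omega$. The lengths of the pieces are the waiting times between successes in Bernoulli trials, so they satisfy (A$1^+$).

Wherever the pool starts, each of its $M-1$ inner gaps is cut independently with probability $1-\omega$. The cuts divide the pool into $L$ blocks, whose lengths $n_1,\ldots,n_L$ are the nonzero $N_i$. The first two equalities in (\ref{eq:key}) therefore give
\begin{equation}
\label{eq:blocks}
q=\ex[m(n_1)\cdots m(n_L)].
\end{equation}
By (\ref{eq:cost}), each of the three theorems is a statement about this expectation.

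\bproof (Theorem~\ref{the:mono})
With the $U_s$ fixed, raising $\omega$ can only erase cuts. Erasing one cut in the pool replaces two factors $m(a)m(b)$ in (\ref{eq:blocks}) by $m(a+b)$. This does not decrease the product, since all factors are nonnegative and
\begin{multline*}
m(a+b)-m(a)m(b)\\
=\sum_{j<k}\pi_j\pi_k(r_{0,j}^a-r_{0,k}^a)(r_{0,j}^b-r_{0,k}^b)\ge0 .
\end{multline*}
Here the two differences in each term have the same sign. Hence $q$ is nondecreasing in $\omega$.
\eproof

The last display is Chebyshev's sum inequality \cite{hlp}. Both this inequality and the idea of nested group boundaries appear in the proof in \cite{lin}. Formula (\ref{eq:blocks}) removes the need for the many-factor version of the inequality and for the case analysis on the first group.

\bproof (Theorem~\ref{the:matrix})
The product $\bpi{\bf R}{\bf P}{\bf R}\cdots{\bf P}{\bf R}{\bf 1}$ has one ${\bf R}$ for each sample and one ${\bf P}$ for each inner gap. Expand it by choosing, in each gap, either $\omega{\bf I}$ (no cut) or $(1-\omega){\bf 1}\bpi$ (a cut). The choice with block lengths $n_1,\ldots,n_L$ contributes
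\[
\omega^{M-L}(1-\omega)^{L-1}\prod_{\ell=1}^L\big(\bpi{\bf R}^{n_\ell}{\bf 1}\big).
\]
The coefficient is the probability of that set of cuts, and $\bpi{\bf R}^n{\bf 1}=m(n)$. So the sum over all choices is (\ref{eq:blocks}).
\eproof

\bproof (Theorem~\ref{the:lower})
As $0\le Y_1\le1$, we have $m(n)\le r_0$ for $n\ge1$. The number of cuts $L-1$ is binomial with parameters $M-1$ and $1-\omega$. Thus (\ref{eq:blocks}) yields
\[
q\le\ex[r_0^L]=r_0\big(\omega+(1-\omega)r_0\big)^{M-1},
\]
which is the claimed bound.
\eproof

\section{Conclusion}
\label{sec:con}

Under (A2) and (A3), the probability that a pool is negative, given the group sizes, is a product of moments whose orders add up to $M$. Bounding each moment from below proves the main theorem of \cite{lin}, with no induction and no renewal argument. For geometric sizes and consecutive pools, merging two factors gives monotonicity, summing over the cuts gives the matrix formula, and bounding each factor from above gives the lower bound on the cost.

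Two extensions of Theorem~\ref{the:main} need no change to (\ref{eq:key}).
\begin{description}
\item[(i)] Infinitely many types: the i.i.d.\ variables $Y_i$ may have any law on $[0,1]$, with $r_0=\ex[Y_1]$.
\item[(ii)] Populations other than a line: the groups may form any random partition of the population, and the $M$ members of the pool may be chosen as a function of that partition. It suffices that (A2) and (A3) hold with the partition in place of the sizes.
\end{description}

\end{document}
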